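# Tight bounds on the cohesion of complete-link

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete-linkage is a standard algorithm for hierarchical clustering, but its worst-case approximation factor for the maximum diameter in metric spaces has remained open. For $k$ clusters, the factor was known to lie between $k$ and $k^{1.30}$. We prove that it is $(1+o(1))k$. We also give a short proof that it is at most $16k$ for every $k$.

When the benchmark is the optimal average diameter, the best known factor was $k^{1.59}$. We reduce it to $O(k)$, which is tight as well.

## 1 Introduction

A clustering divides a set of points into groups of nearby points. A hierarchical clustering gives one such division for each number of groups, each obtained from the previous one by joining two groups.

Theoretical work on the subject has two aims: to design hierarchical algorithms with good guarantees [CCFM04, DL05], and to determine the guarantees of the linkage methods used in practice [ABKS14, GR17, AGRSW24, DL24]. This paper pursues the second aim. It determines, up to lower-order terms, how well complete-linkage approximates the objective that it greedily minimizes.

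### 1.1 Our Results

Let $(\mathcal X,d)$ be a metric space with $n$ points. A $k$-clustering is a partition of $\mathcal X$ into $k$ groups. Over all $k$-clusterings, let $\mathrm{OPT_{DM}}(k)$ be the least possible maximum diameter of the groups, and let $\mathrm{OPT_{AV}}(k)$ be the least possible average diameter. Let $\mathrm{CL}(k)$ be the maximum diameter of the $k$-clustering built by complete-linkage. Our upper bounds hold however ties are broken.

To our knowledge, the best previous bounds are those of Dasgupta and Laber [DL24]:
$$\mathrm{CL}(k)\le k^{1.30}\,\mathrm{OPT_{DM}}(k)\qquad\text{and}\qquad \mathrm{CL}(k)\le k^{1.59}\,\mathrm{OPT_{AV}}(k).$$

**Maximum diameter.** In Section 3 we prove that, for every $k$,
$$\mathrm{CL}(k)\le 16k\,\mathrm{OPT_{DM}}(k)\qquad\text{(Theorem 3.3)}.$$
In Section 4 we obtain the optimal leading constant:
$$\mathrm{CL}(k)\le (1+o(1))\,k\,\mathrm{OPT_{DM}}(k)\qquad\text{(Theorem 4.6)}.$$
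The $o(1)$ term depends only on $k$. This matches the lower bound of Arutyunova et al. [AGRSW24], which we recall in Proposition 3.4.

**Average diameter.** Section 4 also gives an absolute constant $c$ such that, for every $k$,
$$\mathrm{CL}(k)\le c\,k\,\mathrm{OPT_{AV}}(k)\qquad\text{(Theorem 4.5)}.$$
This is tight up to the constant, since $\mathrm{OPT_{AV}}(k)\le\mathrm{OPT_{DM}}(k)$.

**Low values of $k$.** The constants in Section 4 are very large, and we have not optimized them. For $k$ up to about $10^4$, the factor of [DL24] is still smaller than $16k$. We leave open whether $\mathrm{CL}(k)\le k\,\mathrm{OPT_{DM}}(k)$ holds for every $k$.

### 1.2 Related Work

**Complete-link in general metrics.** Dasgupta and Long [DL05] proved a lower bound of $\Omega(\log k)$ on the approximation factor. Arutyunova et al. [AGRSW24] made the lower bound linear and proved an upper bound of $O(k^{1.59})$. They also showed that the variant of the algorithm that minimizes the radius has factor $\Theta(k)$. As in these works and [DL24], we compare the execution with a fixed target clustering. Our counts of idle and late clusters play a role similar to that of the set of excluded clusters in [DL24].

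**Complete-link in fixed dimension.** For normed spaces of constant dimension, Ackermann et al. [ABKS14] obtained a factor $O(\log k)$, and Großwendt and Röglin [GR17] reduced it to $O(1)$. Section 4 uses two ideas from [ABKS14]. One is to reach $O(k)$ clusters first and treat the remaining merges separately. The other is to classify clusters by the members of a cover that they meet.

**Other linkage methods.** Single-linkage can produce diameter $\Omega(k^2\,\mathrm{OPT_{AV}}(k))$ [DL24]. Theorem 4.5 therefore widens the separation between the two methods from about $k^{0.41}$ to $\Omega(k)$. Cohesion bounds for average-linkage appear in [DL24, LB24].

## 2 Preliminaries

Complete-linkage starts from singletons. Until one cluster remains, it merges two current clusters $A,B$ that minimize
$$d_{CL}(A,B)=\max\{d(a,b): a\in A,\ b\in B\}.$$
For sets, $d(\cdot,\cdot)$ denotes the minimum distance. We need one known fact about the algorithm.

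**Proposition 2.1** ([DL24, Proposition 2.1]). *If complete-linkage merges $A$ and $B$, then $\operatorname{diam}(A\cup B)=d_{CL}(A,B)$. These diameters are nondecreasing along the execution.*

From now on, a *cluster* is a set that appears in a fixed execution. The clusters form a binary tree. Let $e(A)$ be the diameter of the parent of $A$, with $e(\mathcal X)=\infty$. We say that $A$ is *alive at time $t$* if $\operatorname{diam}(A)\le t<e(A)$.

The clusters alive at time $t\ge0$ partition $\mathcal X$. Their number $N(t)$ is nonincreasing, and $\mathrm{CL}(k)\le t$ if and only if $N(t)\le k$.

**Proposition 2.2.**

(a) *Disjoint clusters $A,B$ satisfy $d_{CL}(A,B)\ge\min\{e(A),e(B)\}$. In particular, two clusters alive at time $t$ satisfy $d_{CL}(A,B)>t$.*

(b) *If $0\le u<t$ and at most $b$ clusters are alive at both times, then $N(u)-b\ge 2(N(t)-b)$.*

*Proof.* (a) Say $A$ is merged no later than $B$. When $A$ is merged, some $B'\subseteq B$ is a current cluster. Hence $e(A)\le d_{CL}(A,B')\le d_{CL}(A,B)$.

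(b) A cluster alive at $t$ but not at $u$ contains at least two clusters alive at $u$. ∎

Suppose that $\mathcal X$ is partitioned into *targets* $T_1,\dots,T_m$. The *support* of $A$ is $\operatorname{supp}(A)=\{i:A\cap T_i\neq\emptyset\}$. A cluster is *pure* if its support has one element. It is a *bridge* if it has two children with disjoint supports. The instance is *critical at time $t$* if $N(t)>m$ and every target meets at least two clusters alive at $t$.

**Proposition 2.3.** *Suppose there are $k$ targets and $N(t)>k$. Then some subspace $\mathcal X'$ has an execution that is critical at $t$, with the $m\le k$ nonempty sets $T_i\cap\mathcal X'$ as targets.*

*Proof.* Among the clusters alive at $t$, take a minimal collection that has more members than the number of targets it meets. Let $\mathcal X'$ be its union. If some target met exactly one member, we could delete that member, contrary to minimality.

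The merges inside $\mathcal X'$ up to time $t$, in their original order, begin a valid execution on $\mathcal X'$. By Proposition 2.2(a), every further merge has diameter greater than $t$. ∎

Finally, we need a way to locate the middle of a connected union of sets.

**Proposition 2.4.** *Let $Q_0,\dots,Q_q$ be nonempty finite subsets of a metric space such that each $Q_j$ with $j\ge1$ meets an earlier one. Let $L=\sum_j\operatorname{diam}(Q_j)$. There are an index $u$ and radii $r(p)\ge0$, for $p\in Q_u$, such that:*

(a) *the closed balls $B(p,r(p))$ cover $\bigcup_j Q_j$, and $r(p)+d(p,p')+r(p')\le L$ for all $p,p'\in Q_u$, including $p=p'$;*

(b) *some point of $Q_u$ is within $(L+\operatorname{diam}(Q_u))/2$ of every point of $\bigcup_jQ_j$.*

*Proof.* Form a tree by joining each $Q_j$, $j\ge1$, to an earlier set that it meets. Give each node its diameter as weight. Let $Q_u$ be a weighted centroid, so that every component left by deleting it has weight at most $L/2$.

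Assign each component to a point $p\in Q_u$ that lies in one of its sets. All points of the component are within the component's weight of $p$. Let $r(p)$ be the largest weight of a component assigned to $p$, or $0$ if there is none. Then $r(p)\le L/2$, and $r(p)+r(p')\le L-\operatorname{diam}(Q_u)$ for $p\ne p'$. This proves (a).

For (b), choose $p$ with $r(p)$ maximum. Every other $p'$ has $r(p')\le (L-\operatorname{diam}(Q_u))/2$, and the triangle inequality gives the claim. ∎

## 3 A linear bound on the diameter of complete-link

In this section all targets have diameter at most $1$.

The proof has two steps. First, we bound the radius of a cluster in terms of subclusters with disjoint supports (Proposition 3.1). This bound loses no multiplicative factor, so it can be applied recursively. Second, we account for the time that a cluster stays alive beyond roughly twice its radius. At any moment, only one such cluster can be centered at a given target, so the total of these times is small (Lemma 3.2).

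Define $\Delta(i,i)=0$ and $\Delta(i,j)=d(T_i,T_j)+1$ for $i\ne j$. Since the targets have diameter at most $1$, $\Delta$ is a metric, and
$$d(x,T_i)\le\Delta(j,i)\qquad\text{for every }x\in T_j. \tag{1}$$

**Proposition 3.1.** *Let $A$ be a cluster that is not pure. There are proper subclusters $G_1,\dots,G_q$ of $A$, with $q\ge2$ and pairwise disjoint supports, and an index $i$, such that*
$$2\max_{l\in\operatorname{supp}(A)}\Delta(i,l)\le\sum_{j=1}^q\bigl(e(G_j)+1\bigr).$$

*Proof.* A minimal non-pure subcluster of $A$ is a bridge, so $A$ contains a bridge. Let $D_0\subseteq A$ be a bridge of maximum diameter $g$, and let $G_1,G_2$ be its children. Put $S=\operatorname{supp}(D_0)$.

While $S\ne\operatorname{supp}(A)$, take a minimal cluster $D\subseteq A$ whose support meets both $S$ and its complement. By minimality, one child of $D$ has support contained in $S$ and the other has support disjoint from $S$. Thus $D$ is a bridge. Take the second child as the next $G_j$ and add its support to $S$. Note that $e(G_j)=\operatorname{diam}(D)\le g$.

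Apply Proposition 2.4(b), in the metric $\Delta$, to the supports of the chosen bridges, starting with $D_0$. The support of a bridge $D$ has $\Delta$-diameter at most $\operatorname{diam}(D)+1\le g+1$. We obtain an index $i$ with
$$2\max_{l\in\operatorname{supp}(A)}\Delta(i,l)\le 2(g+1)+\sum_{j\ge3}\bigl(e(G_j)+1\bigr).$$
Since $e(G_1)=e(G_2)=g$, this is the claim. ∎

**Lemma 3.2.** *Consider an instance with $m$ targets of diameter at most $1$ that is critical at some time at least $1$. For every $t\ge0$ and every collection $\mathcal B$ of clusters alive at $t$,*
$$\sum_{A\in\mathcal B}\bigl(t+7-8|\operatorname{supp}(A)|\bigr)\le \frac{m(t+4)}2 .$$

*Proof.* Every target meets at least two clusters alive at time $1$. By Proposition 2.2(a), at most one of them is pure. Hence the graph that joins distinct $i,j$ when $\Delta(i,j)\le2$ has no isolated vertex. Two-color a spanning forest of this graph and let $Z$ be the smaller color class. Then $|Z|\le m/2$, and every index is within $\Delta$-distance $2$ of $Z$.

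Call an index *available* at time $u$ if $u<5$ or it belongs to $Z$. Call a cluster $A$ *idle* at time $u$ if it is alive at $u$ and some available $i$ satisfies
$$d(x,T_i)\le (u-1)/2\qquad\text{for all }x\in A.$$
Two idle clusters cannot use the same $i$, since they would have $d_{CL}\le u$. So at most $m$ clusters are idle at any time, and at most $m/2$ from time $5$ on. The total idle time of all clusters during $[0,t)$ is therefore at most $m(t+4)/2$, because no cluster is idle before time $1$.

Let $I_t(A)$ be the total idle time, during $[0,t)$, of $A$ and all its proper subclusters. The members of $\mathcal B$ are disjoint, so it suffices to prove
$$t+7\le 8|\operatorname{supp}(A)|+I_t(A)\qquad\text{whenever }\operatorname{diam}(A)\le t\le e(A). \tag{2}$$
We use induction on $|A|$.

Suppose $A$ is pure. At every time in $[1,t)$ some subcluster of $A$ is alive, and it is idle by (1) and the choice of $Z$. Hence $I_t(A)\ge t-1$, which gives (2).

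Otherwise, apply Proposition 3.1 and put $\tau=5+\sum_j(e(G_j)+1)$. Choose $i'\in Z$ with $\Delta(i,i')\le2$. By (1), every $x\in A$ has $d(x,T_{i'})\le(\tau-1)/2$. Thus $\operatorname{diam}(A)\le\tau$, and $A$ is idle throughout $[\tau,t)$. Using $q\ge2$ and then the induction hypothesis,
$$
\begin{aligned}
t+7&\le (t-\tau)+\sum_j\bigl(e(G_j)+7\bigr)\\
&\le (t-\tau)+\sum_j\bigl(8|\operatorname{supp}(G_j)|+I_{e(G_j)}(G_j)\bigr)\\
&\le 8|\operatorname{supp}(A)|+I_t(A).
\end{aligned}
$$
The last step holds because the $G_j$ are proper subclusters with disjoint supports and $e(G_j)\le t$. ∎

**Theorem 3.3.** *For every $k$, $\mathrm{CL}(k)\le16k\,\mathrm{OPT_{DM}}(k)$.*

*Proof.* Consider an instance with $m$ targets of diameter at most $1$ that is critical at $t\ge1$. Applying Lemma 3.2 to $m+1$ clusters gives $t+7-8m<(t+4)/2$. Hence
$$t<16m. \tag{3}$$

The case $\mathrm{OPT_{DM}}(k)=0$ is trivial. Otherwise, scale so that $\mathrm{OPT_{DM}}(k)=1$ and use an optimal clustering as the targets. If $N(16k)>k$, Proposition 2.3 gives an instance that contradicts (3). ∎

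The matching lower bound is due to Arutyunova et al. We include a version of their construction to make the leading constant explicit.

**Proposition 3.4** ([AGRSW24]). *For every $k\ge2$ there are a metric space and an execution with $\mathrm{OPT_{DM}}(k)=1$ and $\mathrm{CL}(k)\ge k$.*

*Proof.* Let $\mathcal X=\{1,\dots,k+1\}\times\{0,1\}^{k-1}$. The *level* of a point is the number of ones in its string. For $0\le r<k$, an *$r$-block* is obtained from a point by letting its first $r$ bits vary. Join points of equal level by edges of length $1$, and distinct points of a common $r$-block by edges of length $r$. Let $d$ be the shortest-path metric. The $k$ levels show that $\mathrm{OPT_{DM}}(k)=1$.

We claim that distinct $r$-blocks $A,B$ have $d_{CL}(A,B)\ge r+1$. By symmetry, assume that the highest point $y$ of $B$ is at least $r$ levels above the lowest point $x$ of $A$. No edge changes the level by more than its length. So if $d(x,y)\le r$, every edge of a shortest path raises the level by exactly its length. Such an edge changes a prefix $0^j$ into $1^j$, and two such edges cannot be consecutive. The path is then a single edge inside an $r$-block, a contradiction.

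Complete-linkage may therefore build all $1$-blocks, then all $2$-blocks, and so on. There are $k+1$ blocks with $r=k-1$, and the next merge has diameter at least $k$. ∎

## 4 Tight bounds for complete-link

To sharpen Theorem 3.3 we must allow targets of different diameters, and we must charge only about one unit for each target of diameter $1$.

We give each cluster a deadline that depends on the targets it meets, and we count the minimal clusters that outlive their deadlines. Those of small weight are determined by their supports (Proposition 4.1). Those of large weight are determined by a bounded number of balls (Propositions 4.2 and 4.3). This bounds the time needed to reach $O(k)$ clusters (Lemma 4.4). Theorems 4.5 and 4.6 then deal with the remaining merges.

Fix the absolute constants
$$K=200,\qquad M=2200K,\qquad \gamma=\frac{2M}{2M+1}.$$
Give each part $T$ of a partition of $\mathcal X$ weight $1$ if $\operatorname{diam}(T)\le1$, and weight $K\operatorname{diam}(T)$ otherwise. Let $V$ be the minimum total weight of a partition, with any number of parts. Fix a partition that attains $V$ and call its parts *cells*. There are at most $V$ cells. Replacing cells by their union cannot reduce the total weight, so
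$$\text{the cells contained in a set of diameter at most $D\ge1$ have total weight at most }KD. \tag{4}$$

Up to Lemma 4.4, supports and bridges refer to the cells. For a nonempty set $A$, we use the following notation:

- $\widehat A$ is the union of the cells that meet $A$;
- $w(A)$ is the total weight of these cells;
- $\beta(A)$ is the largest diameter of such a cell if it exceeds $1$, and $0$ otherwise.

Thus $K\beta(A)\le w(A)$, and every cell that meets $A$ has diameter at most $\max\{1,\beta(A)\}$.

Fix $\varepsilon\in(0,1]$ and define
$$\varphi(v)=(1+\varepsilon)v-\varepsilon v^\gamma\qquad(v\ge1).$$
We have $v\le\varphi(v)\le 2v$ and $\varphi'\ge1$. Also, $\varphi(v)/v$ is increasing, so $\varphi$ is superadditive. The *deadline* of a cluster is
$$\theta(A)=\varphi(w(A))-2\beta(A).$$
Call $A$ *late* if $e(A)>\theta(A)$, and let $\mathcal L$ be the set of inclusion-minimal late clusters. Every proper subcluster $G$ of a member of $\mathcal L$ satisfies
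$$e(G)+2\beta(G)\le\varphi(w(G)). \tag{5}$$
Distinct $A,B\in\mathcal L$ are disjoint, so Proposition 2.2(a) gives
$$d_{CL}(A,B)>\min\{\theta(A),\theta(B)\}. \tag{6}$$

**Proposition 4.1.** *For every $v_0\ge1$, at most $2^{8Kv_0}V$ members $A$ of $\mathcal L$ have $w(A)\le v_0$.*

*Proof.* We first show that every $A\in\mathcal L$ satisfies
$$d(x,y)\le\theta(A)\qquad\text{for }x\in A,\ y\in\widehat A. \tag{7}$$
Let $T$ be the cell of $y$. If $x\in T$, then $d(x,y)\le\max\{1,\beta(A)\}\le w(A)-2\beta(A)\le\theta(A)$.

Otherwise, let $G$ be the largest cluster that contains $x$ and misses $T$. Then $G\subsetneq A$, and the parent of $G$ meets $T$. By (5),
$$d(x,y)\le e(G)+\operatorname{diam}(T)\le\varphi(w(G))-2\beta(G)+\operatorname{diam}(T).$$
Since $\varphi'\ge1$, it suffices to check that
$$w(A)-w(G)\ge\operatorname{diam}(T)+2\bigl(\beta(A)-\beta(G)\bigr).$$
If $\beta(G)=\beta(A)$, this holds because $G$ misses $T$. If $\beta(G)<\beta(A)$, then $G$ misses a cell of $\widehat A$ of weight $K\beta(A)$, while the right side is at most $3\beta(A)$. This proves (7).

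By (6) and (7), distinct members of $\mathcal L$ have distinct supports. If $w(A)\le v_0$, then (7) also gives $\operatorname{diam}(\widehat A)\le4v_0$. Fix a cell and a point in it. For all such $A$ that meet this cell, $\widehat A$ lies in the ball of radius $4v_0$ around the point. By (4), this ball contains at most $8Kv_0$ cells. Summing over the cells proves the bound. ∎

For $A\in\mathcal L$, let $g(A)$ be the largest diameter of a bridge contained in $A$, or $0$ if there is none. Define
$$\sigma(A)=\max\{g(A),\ K\beta(A),\ w(A)^\gamma\}.$$
Applying (5) to a child of a bridge gives $g(A)\le2w(A)$, and hence $\sigma(A)\le2w(A)$.

**Proposition 4.2.** *There is $v_0=v_0(\varepsilon)$, with $v_0^\gamma\ge2K$, such that the following holds for every $A\in\mathcal L$ with $w(A)>v_0$. There are a set $Q\subseteq\widehat A$ of diameter at most $2\sigma(A)$ and radii $r(p)\ge0$, for $p\in Q$, such that the balls $B(p,r(p))$ cover $A$ and*
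$$r(p)+d(p,p')+r(p')\le\theta(A)-\sigma(A)/2\qquad\text{for all }p,p'\in Q.$$

*Proof.* Write $v=w(A)$, $g=g(A)$ and $\sigma=\sigma(A)$. Put $h=v^{1/4}$ and $H=v^{1/2}$. Every cell that meets $A$ has diameter at most $\sigma/K$, and $\sigma/K\ge2$. The maximal subclusters of $A$ of diameter at most $h$ partition $A$. We call them *atoms*.

**Construction.** If $\sigma=g$, let $Q_0=\widehat{D_0}$, where $D_0\subseteq A$ is a bridge of diameter $g$. Otherwise, let $Q_0$ be a cell of largest diameter among those that meet $A$. We add sets $Q_1,Q_2,\dots$ one at a time. The union $U$ of the sets built so far will always be a union of cells contained in $\widehat A$.

Suppose some atom misses $U$. Take a minimal cluster $D\subseteq A$ that contains both an atom meeting $U$ and an atom missing $U$. Then $\operatorname{diam}(D)>h$, and both children of $D$ are unions of atoms. By minimality, one child $G$ misses $U$, while every atom of the other child $G'$ meets $U$. There are two possibilities.

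(i) *$D$ is a bridge or $\operatorname{diam}(D)\le H$.* Put $G_j=G$ and $\tau_j=\operatorname{diam}(D)$. Pick $p\in G'\cap U$ and put $Q_j=\widehat{G_j}\cup\{p\}$. Then
$$\operatorname{diam}(Q_j)\le\tau_j+2\beta(G_j)+2.$$

(ii) *Some cell $T$ meets both $G$ and $G'$, and $\operatorname{diam}(D)>H$.* Pick a point of $G\cap T$, and let $G_j\subseteq G$ be the cluster alive at time $H$ that contains it. Put $\tau_j=H$. Some atom of $G'$ meets $T$, and this atom contains a point $p\in U$. Put $Q_j=\widehat{G_j}\cup\{p\}$. Since $d(p,T)\le h$,
$$\operatorname{diam}(Q_j)\le\tau_j+2\beta(G_j)+2+h.$$

Each step adds at least one cell to $U$, so the process stops. At that point, every point of $A$ is within $h$ of $U$.

**The total length.** Put $y_j=\tau_j+2\beta(G_j)$. In both cases $\tau_j\le e(G_j)$, so (5) gives $y_j\le\varphi(w(G_j))$. The sets $Q_0,\widehat{G_1},\widehat{G_2},\dots$ are disjoint, so superadditivity gives
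$$\varphi(w(Q_0))+\sum_{j\ge1}y_j\le\varphi(v)\le2v. \tag{8}$$
We have $\tau_j>h$ in case (i) and $\tau_j=H$ in case (ii). Therefore
$$\operatorname{diam}(Q_j)\le(1+3v^{-1/4})\,y_j\qquad(j\ge1). \tag{9}$$
Moreover, $\tau_j\le\max\{g,H\}\le\sigma$, so $y_j\le1.01\sigma$. For large $v_0$, every $Q_j$, including $Q_0$, thus has diameter at most $2\sigma$.

We claim that
$$\operatorname{diam}(Q_0)+\sum_{j\ge1}y_j\le\varphi(v)-\sigma+\sigma/K. \tag{10}$$

*Case 1: $\sigma=g$.* The children of $D_0$ have disjoint supports. Applying (5) to both gives $\varphi(w(Q_0))\ge2g+2\beta(D_0)$. Also $\operatorname{diam}(Q_0)\le g+2\beta(D_0)+2$. So (10) follows from (8).

*Case 2: $\sigma=K\beta(A)>g$.* The cell $Q_0$ has weight $\sigma$ and diameter $\sigma/K$. Again (10) follows from (8).

*Case 3: $\sigma=v^\gamma>\max\{g,K\beta(A)\}$.* Put $\lambda=\varphi(2\sigma)/(2\sigma)\ge1$. If $w(G_j)\le2\sigma$, then $y_j\le\varphi(w(G_j))\le\lambda w(G_j)$. If $w(G_j)>2\sigma$, then $y_j\le2\sigma\le\lambda w(G_j)$. Hence
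$$\sum_{j\ge1} y_j\le\lambda v=(1+\varepsilon)v-\varepsilon\,2^{\gamma-1}v^{\gamma+(1-\gamma)^2}\le\varphi(v)-v^\gamma$$
for large $v_0$. Since $\operatorname{diam}(Q_0)\le\sigma/K$, this proves (10).

Let $L=\sum_{j\ge0}\operatorname{diam}(Q_j)$. Combining (8)–(10) with $\varphi(v)\le\theta(A)+2\sigma/K$ gives
$$L+2h\le\theta(A)-\sigma+3\sigma/K+8v^{3/4}\le\theta(A)-\sigma/2 .$$
The last inequality holds for large $v_0$, because $\sigma\ge v^\gamma$ and $\gamma>3/4$. To finish, apply Proposition 2.4(a) to the sets $Q_j$ and increase every radius by $h$. ∎

**Proposition 4.3.** *Let $s\ge1$, and let $\mathcal L_s$ consist of the $A\in\mathcal L$ with $w(A)>v_0$ and $s\le\sigma(A)<2s$. Then*
$$|\mathcal L_s|\le200\cdot101^M\,V/\sqrt s.$$

*Proof.* We build a small net, and then move the balls of Proposition 4.2 onto it.

**The net.** Every cell that meets a member of $\mathcal L_s$ has diameter at most $2s/K=s/100$. Let $Z$ be a maximal subset of $\bigcup\mathcal L_s$ with pairwise distances greater than $3s/100$. For $A\in\mathcal L_s$, every point of $\widehat A$ is then within $s/25$ of $Z$.

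Let $z\in Z$ lie in $A\in\mathcal L_s$. Let $F_z$ be the largest subcluster of $A$ that contains $z$ and has diameter at most $s/100$. If $F_z=A$, then $w(F_z)\ge\sigma(A)/2\ge s/2$. Otherwise, (5) gives $2w(F_z)\ge e(F_z)>s/100$. In both cases $w(F_z)\ge s/200$.

The sets $\widehat{F_z}$ are pairwise disjoint, because a common cell would put two points of $Z$ within distance $3s/100$. Hence $|Z|\le200V/s$. For the points $z$ in a ball of radius $5s$, the sets $\widehat{F_z}$ lie in a set of diameter at most $11s$. By (4), such a ball contains at most $11Ks/(s/200)=M$ points of $Z$.

**Signatures.** For $A\in\mathcal L_s$, take $Q$ and $r$ from Proposition 4.2. Map each $p\in Q$ to a nearest point $z(p)\in Z$, and let $Z_A$ be the image. For $z\in Z_A$, let $\rho_A(z)$ be the least multiple of $s/25$ that is at least
$$s/25+\max\{r(p):z(p)=z\}.$$
The balls $B(z,\rho_A(z))$ cover $A$. For all $z,z'\in Z_A$,
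$$\rho_A(z)+d(z,z')+\rho_A(z')\le\theta(A)-s/2+6s/25<\theta(A).$$
Call $(Z_A,\rho_A)$ the *signature* of $A$. If distinct $A,B\in\mathcal L_s$ had the same signature, the same balls would cover both. This would give $d_{CL}(A,B)<\min\{\theta(A),\theta(B)\}$, contrary to (6).

It remains to count signatures. The set $Z_A$ lies in a ball of radius $5s$ around a point of $Z$. Each radius is a positive multiple of $s/25$ and is at most
$$\theta(A)/2\le w(A)\le(2s)^{1/\gamma}\le4s^{1+1/(2M)}.$$
So each net point in the ball is either absent from $Z_A$ or has one of at most $100s^{1/(2M)}$ radii. The number of signatures is at most $|Z|\,(101s^{1/(2M)})^M$, which gives the stated bound. ∎

**Lemma 4.4.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon\ge1$ such that every execution, on every finite metric space, satisfies*
$$N\bigl((1+\varepsilon)V\bigr)\le C_\varepsilon V.$$

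*Proof.* Every deadline is at most $(1+\varepsilon)V$. So every cluster alive at that time is late and contains a member of $\mathcal L$. To bound $|\mathcal L|$, use Proposition 4.1 and sum Proposition 4.3 over $s=1,2,4,\dots$ ∎

We now prove the two main results of this section. In both proofs we move backwards in time in a critical instance, and show that the number of clusters soon exceeds what Lemma 4.4 allows. Supports again refer to the targets, and $V$ is computed in the critical instance.

**Theorem 4.5.** *There is an absolute constant $c$ such that $\mathrm{CL}(k)\le c\,k\,\mathrm{OPT_{AV}}(k)$ for every $k$.*

*Proof.* Choose an integer $J$ with $2^{J-3}\ge201C_1$, and put $c=403\cdot2^J$. Use a clustering of minimum average diameter as the targets. Suppose that $N(t)>k$ for $t=ck\,\mathrm{OPT_{AV}}(k)$, and pass to a critical instance with $m$ targets.

The diameters of these targets are positive and sum to at most $t/c$. Rescale so that they sum to $m$. Then $t\ge cm$, every target has diameter at most $m$, and $V\le(K+1)m=201m$. Lemma 4.4 with $\varepsilon=1$ gives
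$$N(402m)\le201C_1m. \tag{11}$$

Put $t_0=t$ and $t_{j+1}=(t_j-m)/2$. Then $t_J=(t+m)/2^J-m\ge402m$. For $j<J$, the clusters alive at both $t_{j+1}$ and $t_j$ have disjoint supports. Indeed, two of them that met a common target would have $d_{CL}\le2t_{j+1}+m=t_j$. Proposition 2.2(b) therefore gives
$$N(t_{j+1})-m\ge2\bigl(N(t_j)-m\bigr). \tag{12}$$

We claim that $N(t_1)\ge5m/4$. If at most $3m/4$ clusters are alive at both $t_1$ and $t_0$, this follows from Proposition 2.2(b).

Otherwise, since their supports are disjoint, more than $m/2$ of these clusters are pure. One of them, say $P$, lies in a target $T$ of diameter less than $2$. By criticality there is $x\in T\setminus P$. For $u\in[t_1,t_0-2]$, let $B$ be the cluster alive at $u$ that contains $x$. Then $d_{CL}(B,P)<u+2$. Since $P$ is alive at $u+2$, $B$ is not, and so $N(u)>N(u+2)$. As $t_0-t_1\ge2m$, we get $N(t_1)\ge N(t_0)+m$. This proves the claim.

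The claim and (12) give $N(t_J)\ge m+2^{J-3}m>201C_1m$, which contradicts (11). ∎

**Theorem 4.6.** *For every $\varepsilon\in(0,1]$ there is $k_0(\varepsilon)$ such that, in every finite metric space and for every $k\ge k_0(\varepsilon)$,*
$$\mathrm{CL}(k)\le(1+2\varepsilon)\,k\,\mathrm{OPT_{DM}}(k).$$
*Hence the worst-case approximation factor of complete-linkage is $(1+o(1))k$.*

*Proof.* Choose an integer $J$ with $2^J>4C_\varepsilon$, and put $\eta=\varepsilon/(5J)$. As before, assume $\mathrm{OPT_{DM}}(k)=1$ and use an optimal clustering as the targets.

Suppose that $N((1+2\varepsilon)k)>k$, and pass to a critical instance with $m\le k$ targets. In this instance $N((1+2\varepsilon)m)>m$ and $V\le m$. By (3), $m>k/16$. For large $k_0$ we may therefore assume that
$$\delta:=\eta m\ge2\qquad\text{and}\qquad 2^{32/\eta}\le m/12.$$

Call a cluster alive at time $\delta$ *light* if its support has at most $\delta/32$ elements. Each light cluster contributes at least $\frac34(\delta+4)$ to the sum in Lemma 3.2. So there are at most $2m/3$ light clusters.

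Let $Y$ be the union of the other clusters alive at $\delta$. Points of $Y$ at pairwise distances greater than $2\delta+1$ lie in non-light clusters with disjoint supports. There can be at most $32m/\delta=32/\eta$ such points. Taking a maximal set of them, we partition $Y$ into at most $32/\eta$ parts of diameter at most $4\delta+2\le5\delta$.

Let $u\ge\delta$, and consider the clusters alive at both $u$ and $u+5\delta$.

- Each one that is not contained in $Y$ contains a light cluster. There are at most $2m/3$ of these.
- No two that are contained in $Y$ meet exactly the same parts, since they would have $d_{CL}\le u+5\delta$. There are at most $2^{32/\eta}\le m/12$ of these.

By Proposition 2.2(b),
$$N(u)-3m/4\ge2\bigl(N(u+5\delta)-3m/4\bigr).$$
Since $5J\delta=\varepsilon m$, applying this $J$ times gives
$$N((1+\varepsilon)m)\ge2^J\bigl(N((1+2\varepsilon)m)-3m/4\bigr)>2^Jm/4>C_\varepsilon m.$$
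On the other hand, Lemma 4.4 and $V\le m$ give $N((1+\varepsilon)m)\le N((1+\varepsilon)V)\le C_\varepsilon m$. This contradiction proves the upper bound. Proposition 3.4 supplies the lower bound. ∎
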